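# On the Maximum Degree and the Utility Functions in Binary Networked Public Goods Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Binary Networked Public Goods (BNPG) game, each vertex of a graph chooses whether to pay for a good that also benefits its neighbors. Maiti and Dey proved that deciding the existence of a pure strategy Nash equilibrium (PSNE) is NP-complete on 3-regular graphs for a particular pair of strict utility functions. We classify this problem for every fixed degree bound $\Delta\ge3$ and every fixed set of strict utility functions. It is polynomial-time solvable in four general cases and in one exceptional case with $\Delta=3$, and it is NP-complete otherwise. A single function already gives hardness on planar bipartite graphs of maximum degree 3. We also count the PSNE of any BNPG game in time $O^*((2\lfloor\Delta/2\rfloor+2)^k)$, given a tree decomposition of width $k$. For each fixed $\Delta\ge3$, lowering this base on path decompositions is equivalent to lowering it for constraint satisfaction of arity four over a domain of that size.

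## 1 Introduction

Many goods are paid for by one person and enjoyed by several. A household that lights its driveway also lights those next door, and a vaccinated person protects her contacts. Networked public goods games model such situations by placing the players on a graph [2]. In the binary version, each player either participates or stays out. Her utility depends on this choice and on the number of her neighbors who participate.

These games need not have a PSNE. Deciding whether one exists, the problem Exists-PSNE, is NP-complete [18, 17]. Maiti and Dey [13] showed that it remains so for sub-additive strict games on 3-regular graphs with two utility functions. With one utility function, their hardness result needs maximum degree 9.

This leaves open which utility functions cause the hardness, and at which degree it begins. We answer both questions for all strict games. We then study the running time when the treewidth is also small.

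### 1.1 Related Work

A strict utility function is described by its *pattern*, the sequence of best responses to $0,1,2,\dots$ participating neighbors. Papadimitriou and Peng [14] classified single patterns on directed graphs. Gilboa and Nisan [6] began the undirected classification. They ask for an equilibrium other than the all-zero profile, which is our problem when the pattern starts with 1.

Klimm and Stahlberg [8] showed that non-increasing patterns always give an equilibrium, and proved hardness for further patterns. Gilboa [5] proved hardness, under Turing reductions, for every non-monotone pattern with finitely many ones. For the pattern $101000\cdots$ his construction has maximum degree 6. These classifications concern one pattern shared by all players, and they do not locate the degree at which hardness begins. Kosub [9] gave a related dichotomy for fixed points of Boolean networks, for function classes closed under composition.

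For treewidth $k$, Maiti and Dey [13] gave an $O^*(\Delta^{O(k)})$ algorithm, and Yang and Wang [17] also obtained polynomial time for constant $k$. For general two-action graphical games, Lampis and Lu [11] obtain the base $2^{\lfloor2\Delta/3+1\rfloor}$ for treewidth and $2^{\lfloor\Delta/2+1\rfloor}$ for pathwidth.

### 1.2 Parameters

- *Maximum degree:* We treat each bound $\Delta$ separately. Our reductions therefore cannot spend any extra degree on gadgets.
- *Set of utility functions:* We fix the functions that may occur, rather than only their number.
- *Treewidth and pathwidth:* We ask for the base of the exponential dependence on the width, as a function of $\Delta$.

## 2 Preliminaries

A BNPG game is played on a simple undirected graph $G=(V,E)$ with $n$ vertices. Player $v$ picks $x_v\in\{0,1\}$ and receives $g_v(x_v+n_v)-c_vx_v$. Here $n_v$ is the number of her neighbors playing 1, $g_v$ is non-negative and non-decreasing, and $c_v\ge0$. A PSNE is a profile in which everybody plays a best response.

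The game is *strict* if best responses are unique. It is *fully homogeneous* if all pairs $(g_v,c_v)$ coincide. It is *sub-additive* if $g_v(s+t)\le g_v(s)+g_v(t)$ for all $v,s,t$.

**Words.** For a binary word $w=w_0\cdots w_d$, a *$w$-player* has degree exactly $d$, and her unique best response to $t$ participating neighbors is $w_t$. Thus a 10-leaf negates her neighbor, a 01-leaf copies her neighbor, and a 11-leaf always plays 1.

Exponents denote repetition, so $10^21=1001$. A *factor* is a contiguous subword. A word is *affine* if $w_t=w_{t+2}$ for all $t$, that is, if it is constant or alternating. The *dual* of $w$ is given by $w^\dagger_t=1-w_{d-t}$. Dualizing all words and complementing all actions preserves equilibria.

For $\Gamma\subseteq\{0,1\}^{\Delta+1}$, the problem Exists-PSNE$(\Gamma)$ is the restriction to strict games in which every player's word is a prefix of a member of $\Gamma$. In other words, the maximum degree is at most $\Delta$ and the allowed patterns are those in $\Gamma$.

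Every $w\in\{0,1\}^{\Delta+1}$ comes from a sub-additive strict utility function. Take $c=2$ and $g(0)=3(\Delta+1)$, set $g(t+1)=g(t)+1+2w_t$ for $t\le\Delta$, and keep $g$ constant afterwards. All values lie in $[g(0),2g(0)]$, which gives sub-additivity. So all our hardness results hold for sub-additive games.

**Gadgets.** The *state* of an edge, seen from one endpoint, is the pair (own action, action of the other endpoint). We write
$$\circ=(0,0),\qquad +=(1,0),\qquad -=(0,1),\qquad *=(1,1),$$
and identify $\circ,+,-$ with the residues $0,1,-1$ modulo 3. From the other endpoint, state $s$ appears as $-s$, where $-*=*$.

A *gadget* is a network of players with some dangling edges, called *ports*, which count towards the degrees. Its *relation* is the set of tuples of port states, seen from inside, that extend to a profile in which all its players best respond. A *pin* $s$ is a gadget with one port and relation $\{s\}$. To *append* a two-port gadget to a port is to join one of its ports to that port.

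Given a set $W$ of words, a relation is *available* if it is the relation of a gadget using only words of $W$. A word is available if the relation of a single player with that word is. Available relations can be used as nodes in further constructions. We call $W$ *hard* if Exists-PSNE is NP-hard for games using only words of $W$. If all words of a finite hard set are available, then $W$ is hard.

We use two known results.

- **Restricted SAT** [4]. Satisfiability is NP-complete for CNF formulas with a planar incidence graph and clauses of size two or three, where each variable lies in exactly three clauses, twice with one sign and once with the other. We call these the *double* and the *single* literal of the variable.
- **Schaefer's definability theorem** [15, Theorem 3.0]. Let $R$ be a Boolean relation that is not Horn, dual Horn, affine or bijunctive. Every Boolean relation is definable from $R$ and the constants by conjunction and existential quantification. This applies to one-in-three and to ternary not-all-equal.

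**Parameterized Complexity.** We use tree and path decompositions as in [3]. The notation $O^*$ hides factors polynomial in the input size. An instance of *4-CSP-$B$* has variables with $B$ possible values and constraints on at most four variables each. In a decomposition of such an instance, the variables of each constraint share a bag.

## 3 Technical Contributions

**Definition 1.** Let $\Delta\ge3$. A set $\Gamma\subseteq\{0,1\}^{\Delta+1}$ is *easy* if at least one of the following holds.

- (E1) All members start with 0.
- (E2) All members are non-increasing.
- (E3) All members are non-decreasing.
- (E4) All members are affine.
- (E5) $\Delta=3$, and $\Gamma\subseteq\{0000,1111,1000,0111\}$ or $\Gamma\subseteq\{0000,1111,1110,0001\}$.

Our main result is the following dichotomy.

**Theorem 2.** *Fix $\Delta\ge3$ and $\Gamma\subseteq\{0,1\}^{\Delta+1}$. Then Exists-PSNE$(\Gamma)$ is polynomial-time solvable if $\Gamma$ is easy, and NP-complete otherwise.*

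Its two halves are Theorems 7 and 14. The theorem of Maiti and Dey concerns the set $\{0111,1110\}$. The similar set $\{0111,1000\}$ turns out to be tractable, although its continuation $\{01111,10000\}$ to degree 4 is hard.

For a single strict function, we obtain the exact degree at which hardness begins [Corollary 8]. The smallest such degree is 3, compared with the bounds 9 in [13] and 6 in [5]. It is attained on planar bipartite graphs [Corollary 9].

We also give an algorithm with base $B=2\lfloor\Delta/2\rfloor+2$ for treewidth, valid with ties and arbitrary utility functions [Theorem 13]. On path decompositions, improving this base is equivalent to improving it for 4-CSP-$B$, even for one particular strict function [Theorem 11].

By a theorem of Lampis [10, Theorem 3.2], the latter improvement is possible exactly when the *primal pathwidth SETH* fails. That hypothesis says that SAT has no $O^*((2-\varepsilon)^p)$ algorithm on path decompositions of width $p$. Our equivalence is unconditional. In particular, it does not depend on the exponential time hypotheses, whose counting version a recent preprint claims to refute [19].

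## 4 Results

One implication, marked $\star$, is proved in the appendix.

### 4.1 Hardness Results

We first build some tools, then prove hardness for eight kinds of sets, and finally reduce every other case to these. Shifting a pattern by attaching gadgets, as in parts (a) and (c) below, is an idea also used in [13, 6, 5].

Let $R_{\ge1}$, $R_{\le1}$ and $R_{=1}$ be the sets of pairs in $\{\circ,-\}^2$ with at least one, at most one and exactly one entry $-$, respectively.

**Lemma 3.**

(a) *If 11 is available, deleting the first letter of an available word gives an available word.*

(b) *If $10^{k-1}1$ is available for some $k\ge2$, then so is 101.*

(c) *Let 101 be available. Then we can* shift *any port, that is, add a chosen residue to its state while leaving $*$ unchanged. A path through three 101-players acts as an edge. Deleting the first two letters of an available word gives an available word.*

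(d) *If 101 and $R_{=1}$ are available, we can* restrict *any port to any two of the states $\circ,+,-$.*

*Proof.* (a) Attach a 11-leaf.

(b) Take $K_{k,k}$ with sides $X$ and $Y$. Delete an edge $pq$ with $p\in X$ and $q\in Y$, and give $p$ and $q$ one port each. All players have the word $10^{k-1}1$.

A participating player with a participating neighbor must have only participating neighbors. So if any edge or port is in state $*$, then by connectivity all are. This profile is stable and gives $(*,*)$.

Now suppose that no edge or port is in state $*$. The players of $X\setminus\{p\}$ have the same neighbors, so they share an action $\xi$. Likewise, the players of $Y\setminus\{q\}$ share an action $\eta$.

- If $\xi=\eta=0$, these players need a participating neighbor. Hence $x_p=x_q=1$, which gives $(+,+)$.
- If $\xi=1$, all of $Y$ plays 0. The players of $Y\setminus\{q\}$ then force $x_p=0$. The outer neighbor of $p$ must play 1 and that of $q$ must play 0, which gives $(-,\circ)$.
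- Symmetrically, $\eta=1$ gives $(\circ,-)$.

All three profiles are stable. The four pairs form the relation of a 101-player.

(c) This relation consists of $(*,*)$ and the pairs of residues with sum $-1$. Appending a 101-player therefore turns a residue $s$ into $s-1$ and keeps $*$. This proves the first two claims.

For the third, join two ports of a player by a path through four 101-players. Her two states must be $(*,*)$ or residues with sum 1. If she plays 1, her states lie in $\{+,*\}$, and the only option is $(*,*)$. If she plays 0, they lie in $\{\circ,-\}$, and the only option is $(-,-)$. So the path accepts either action and always supplies two participating neighbors.

(d) Shifting the ports of $R_{=1}$ by $c$ and $1-c$ gives $\{(c,-c),(c-1,1-c)\}$. Appending this gadget keeps the states $-c$ and $1-c$ and forbids all others. ∎

The next reduction uses one-sided wires, in the manner of constraint logic [7].

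**Lemma 4.** *Suppose that 101 and all prefixes of a word $10\sigma\tau$, with $\sigma,\tau\in\{0,1\}$, are available from $W$. Then $W$ is hard if*

(i) *$R_{\ge1}$ is available, or*

(ii) *$\sigma=1$ and $R_{\le1}$ is available.*

*Proof.* We first obtain $Q=\{(\circ,\circ),(\circ,+),(+,\circ)\}$. In case (i), shift both ports of $R_{\ge1}$ by 1.

In case (ii), consider a $101\tau$-player with a 10-leaf. If one of her two ports has state $+$ or $\circ$, she best responds exactly when the other has the same state. Appending this gadget to a port thus keeps $\circ$ and turns $-$ into $+$. Appending it to both ports of $R_{\le1}$ gives $Q$.

Joining two ports through $Q$ requires precisely that both states lie in $\{\circ,-\}$ and that they are not both $-$.

Now take an instance of Restricted SAT.

- A clause is a $10\sigma$-player or a $10\sigma\tau$-player, with one port per literal. Among tuples over $\{\circ,-\}$, she rejects the one without $-$ and accepts those with exactly one $-$.
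- A variable is a $10\sigma\tau$-player. The port of her single literal is shifted by 1, and the two ports of her double literal are shifted by $-1$. Only $(+,+,+)$ and $(-,\circ,\circ)$ are shifted into $\{\circ,-\}^3$. She accepts both, and they become $(-,\circ,\circ)$ and $(\circ,-,-)$.

Join the two ports of each occurrence through $Q$. Call a literal true if its variable ports have state $\circ$.

In a PSNE, this defines a truth assignment. Each clause has a port in state $-$, so the corresponding literal is true. Conversely, given a satisfying assignment, set the variable ports accordingly. In each clause, give state $-$ to the port of one true literal and $\circ$ to the others. This extends to a PSNE. ∎

**Lemma 5.** *Suppose that all prefixes of 1101 are available, or that 01 and all prefixes of 1100 are available. Then every relation over $\{+,-\}$ is available.*

*Proof.* By Lemma 3(a), the words 10, 01 and 110 are available in both cases. A 110-player with a 01-leaf is a pin $+$. Let $E_t=\{(+,\dots,+),(-,\dots,-)\}$ have arity $t$. A 10-leaf has relation $E_1$. Appending $E_2$ to a port restricts it to $\{+,-\}$ and exchanges these two states.

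*The case 1101.* Here 101 is available by Lemma 3(a). A 1101-player attached to a pin $+$ has relation $R_{=1}$. So we can shift and restrict ports.

- A 110-player with both ports restricted to $\{+,-\}$ gives $E_2$.
- A 1101-player with ports restricted to $\{+,-\}$, $\{+,-\}$ and $\{+,\circ\}$ gives $\{(+,+,+),(-,-,\circ)\}$. Shifting the third port by 1 and appending $E_2$ to it gives $E_3$.
- Restrict all ports of a 1101-player to $\{\circ,-\}$ and shift them by $-1$. This gives the triples over $\{+,-\}$ with exactly one $-$, that is, one-in-three.

*The case 1100.* A 1100-player with a 01-leaf gives $E_2$. A 1100-player with $E_2$ appended to each port gives $E_3$.

Next take a path $p,m,q$ of 1100-players. Attach a 10-leaf to each of $p$ and $q$, and append $E_2$ to the three remaining ports. Each of $p$ and $q$ has two neighbors playing the opposite of her own action. So she best responds whatever $m$ does. Player $m$ has one such neighbor, and best responds unless $x_p=x_m=x_q$. This gives not-all-equal.

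In both cases we have both constants, $E_1$, $E_2$, $E_3$, and a relation to which Schaefer's theorem applies. Joining two ports through $E_2$ makes their states equal, so chains of copies of $E_3$ give every $E_t$. To realize a definition, take a gadget for each conjunct and a suitable $E_t$ for each variable, and join them through copies of $E_2$. Leave one port open for each free variable. ∎

**Lemma 6.** *For each of the following sets, the set of all prefixes of its members is hard. Here $k\ge2$ is arbitrary.*

1. $\{1001\}$
2. $\{1011\}$
3. $\{1010,\ 100\}$
4. $\{1010,\ 0^k1\}$
5. $\{1000,\ 0^k1\}$
6. $\{10000,\ 01\}$
7. $\{1101\}$
8. $\{1100,\ 01\}$

*Proof.* **Item 1.** Lemma 3(b) gives 101, and Lemma 3(c) then gives 01. A 100-player with a 01-leaf is a pin $-$, which we shift to a pin $\circ$. A 1001-player attached to this pin has relation $R_{\ge1}$. Apply Lemma 4(i).

**Item 2.** A 101-player with a 10-leaf has relation $\{\circ,+\}$. She forces her outer neighbor to play 0 and may herself play either action. A 1011-player attached to this gadget therefore has relation $R_{\le1}$. Apply Lemma 4(ii).

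**Item 3.** Take a cycle $v,p,m,q$ with the words $1010,101,100,101$ in this order. Let $y$ be the outer action at the port of $v$. Modulo 2, we have $x_p=x_q=1+x_v+x_m$. As $x_p=x_q$, player $m$ requires $x_m=1+x_p$. Hence $x_v=0$, and the condition at $v$ gives $y=1$. The profile in which only $m$ and the outer neighbor participate is stable, so this gadget is a pin $-$.

Shift it to a pin $\circ$ and attach it to a 1010-player to obtain $R_{=1}$. By Lemma 3(d), we can restrict both ports of a 100-player to $\{\circ,-\}$. This gives $R_{\ge1}$, and Lemma 4(i) applies.

**Item 4.** Attach $k-1$ leaves with word 10 to a $0^k1$-player. She cannot play 1, since her leaves would then play 0. She can play 0 exactly when her outer neighbor does. This is a pin $\circ$, so we obtain $R_{=1}$ as in Item 3.

Now attach only $k-2$ such leaves to a $0^k1$-player, and restrict her two ports to $\{\circ,-\}$. This gives $R_{\le1}$, and Lemma 4(ii) applies.

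**Item 5.** We reduce from Restricted SAT. A variable becomes a path on three vertices. Its middle vertex stands for the single literal, and its ends stand for the two occurrences of the double literal. A clause becomes a clique with one vertex per literal.

For each occurrence, add a $0^k1$-player, called a *checker*. She is adjacent to the corresponding path vertex, to the corresponding clique vertex, and to $k-2$ leaves with word 10. Path and clique vertices receive 100 or 1000 according to their degree.

A participating checker would need her path vertex to participate, but that vertex would deviate. So in a PSNE all checkers play 0 and their leaves play 1. A checker then best responds exactly when her path vertex and her clique vertex do not both participate.

The other players best respond exactly when the participants form a maximal independent set in each path and each clique. Read the participants in a path as the false literal, and the participant in a clique as a chosen literal. The checkers say that no chosen literal is false. Thus a PSNE exists if and only if the formula is satisfiable.

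**Item 6.** Use the same variable paths, but read their participants as the true literal. A clause becomes one player with word 1000 or 10000, adjacent to its occurrences and to a 01-leaf. The leaf prevents her from playing 1. She can play 0 exactly when one of her literals is true.

**Items 7 and 8.** By Lemma 5, the variables and clauses of Restricted SAT can be represented directly by gadgets from a fixed finite list. ∎

**Theorem 7.** *If $\Delta\ge3$ and $\Gamma\subseteq\{0,1\}^{\Delta+1}$ is not easy, then Exists-PSNE$(\Gamma)$ is NP-complete.*

*Proof.* A profile can be checked in polynomial time, so the problem is in NP. For hardness, we distinguish whether the word 11 is available from the prefixes of members of $\Gamma$.

**Case A: 11 is available.** By Lemma 3(a), the set $W$ of all factors of members of $\Gamma$ is available. We show that $W$ is hard, using only the failure of (E2)–(E5). These conditions and the hardness of $W$ are invariant under duality, so we may dualize $\Gamma$ freely. Let $\Omega$ be the set of words of length four in $W$. Item numbers refer to Lemma 6.

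*A1: Some word of $\Omega$ is neither monotone nor alternating.* The six such words are 1001, 1011, 1101 and their duals 0110, 0010, 0100. Apply Item 1, 2 or 7.

*A2: Some word of $\Omega$ is alternating.* Then $010,101\in W$. We claim that 1010 is available. If it is not in $W$, then 0101 is. To one port of a 0101-player with action $x$, append players with the words $010,010,101$. Their actions $z_1,z_2,z_3$ and the outer action $y$ satisfy, modulo 2,
$$z_1=x+z_2,\qquad z_2=z_1+z_3,\qquad z_3=z_2+y+1.$$
For each $x$ and $y$ there is a unique solution, and it has $z_3=x$ and $z_1=1+y$. So one input of the player is negated while her output is unchanged. This realizes 1010.

Since (E4) fails, $W$ contains one of 100, 001, 110, 011. Up to duality it contains 100 or 001. Apply Item 3 or 4.

*A3: All words of $\Omega$ are monotone.* Since (E2) and (E3) fail, $W$ contains 01 and 10. Hence $\Omega$ contains a non-constant non-decreasing word and a non-constant non-increasing word.

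If $1100\in\Omega$, apply Item 8. Otherwise, up to duality, $1000\in\Omega$. If $001\in W$, apply Item 5. Otherwise the non-decreasing word is 0111. If now $1110\in\Omega$, the dual of $W$ contains 1000 and 001, and Item 5 applies again. We are left with
$$\{1000,0111\}\subseteq\Omega\subseteq\{0000,1111,1000,0111\}.$$
Since (E5) fails, $\Delta\ge4$. An occurrence of 1000 in a member of $\Gamma$ has no letter before it, because $0100,1100\notin\Omega$. The letter after it is 0, because $0001\notin\Omega$. So $10000\in W$, and Item 6 applies.

**Case B: 11 is not available.** No member starts with 11. Since (E1) fails, some member starts with 10.

We claim that no member starts with 01. Suppose that $w\in\{010,011\}$ is a prefix of a member. Take adjacent $w$-players $p$ and $q$, give $p$ a port with outer action $y$, and give $q$ a 10-leaf.

- For $w=011$, player $q$ forces $x_p=x_q=1$, and then $p$ best responds for either $y$.
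- For $w=010$, player $q$ forces $x_p=1$ and leaves $x_q$ free. Player $p$ best responds when $x_q=1-y$.

In both cases the gadget realizes 11, a contradiction. So every member has second letter 0.

*B1: The only member starting with 1 is $10^\Delta$.* Since (E2) fails, another member starts with $0^k1$ for some $k\ge2$. Apply Item 5.

*B2: Some member starts with $10^{k-1}1$, where $k\ge2$.* By Lemma 3(b) and (c), we may delete the first two letters of available words. If $k=3$, apply Item 1. If $k\ge4$, the prefixes of 1000 and of $0^{k-2}1$ are available, and Item 5 applies. If the member starts with 1011, apply Item 2.

It remains to treat a member starting with 1010. Since (E4) fails, some member has a non-affine prefix. A shortest such prefix has one of the forms
$$0^j1\ \ (j\ge2),\qquad (10)^j0\ \ (j\ge1),\qquad (10)^j11\ \ (j\ge1).$$
For the first form, apply Item 4. For the others, repeatedly deleting two letters gives the prefixes of 100 or of 1011, and Item 3 or Item 2 applies. ∎

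We now specialize to one utility function.

**Corollary 8.** *Let $T=T_0T_1\cdots$ be the pattern of a strict utility function with $T_0=1$. Let $\Delta_T$ be the least $d$ such that $T_0\cdots T_d$ is neither non-increasing nor alternating, or $\infty$ if there is none. Every fully homogeneous game with this function and maximum degree below $\Delta_T$ has a PSNE. For every fixed degree bound $\Delta\ge\Delta_T$, Exists-PSNE for these games is NP-complete.*

*Proof.* Non-increasing words give a PSNE by the proof of Theorem 14. For alternating words, the equilibria are the solutions of $(A+I)x=\mathbf 1$ over $\mathbb F_2$, where $A$ is the adjacency matrix. This system is solvable for every graph [16].

We always have $\Delta_T\ge3$. For $\Delta\ge\Delta_T$ the set $\{T_0\cdots T_\Delta\}$ is not easy, so Theorem 7 applies. ∎

For example, the threshold for $101000\cdots$ is exactly 4. If $T_0=0$, the all-zero profile is always a PSNE.

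**Corollary 9.** *Exists-PSNE is NP-complete for fully homogeneous, strict, sub-additive games on planar bipartite graphs of maximum degree 3 and girth at least any fixed constant.*

*Proof.* Use the pattern 1011. The graph built in Item 2 of Lemma 6 is a subdivision of the planar incidence graph with pendant paths attached. By Lemma 3(c), we may insert triples of 101-players until the path replacing each incidence edge is sufficiently long and has even length. ∎

This recovers the theorem of Maiti and Dey, even on planar graphs. For each missing unit of degree, attach a copy of $K_4$ with one subdivided edge, joined at the subdividing vertex. Give all new players the word 0000. The result is an equivalent 3-regular game with two utility functions.

On 3-regular graphs two functions are necessary. Indeed, a single word $w$ gives a constant equilibrium unless $w_0=1$ and $w_3=0$, and then $w$ is non-increasing or alternating.

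We next turn to bounded width. Fix $\Delta\ge3$, and put
$$a=\lceil\Delta/2\rceil,\qquad b=\lfloor\Delta/2\rfloor,\qquad B=2b+2,\qquad T^{(\Delta)}=1^a0^b1.$$

**Lemma 10.** *From the prefixes of $T^{(\Delta)}$, every relation over $\{\circ,+,-,*\}$ is available, through a gadget whose ports belong to distinct players.*

*Proof.* The idea is to translate the state of a port into two Boolean signals and then use Lemma 5.

Since $a\ge2$, all factors of $T^{(\Delta)}$ are available. They include 10, 01, 110, $10^b1$ and $U=110^b1$. So Lemma 5 applies, and 101 is available by Lemma 3(b). A $U$-player has degree $b+2$. She participates exactly when the number of her participating neighbors is $0$, $1$ or $b+2$.

*A pin $*$.* Attach $b+1$ leaves with word 01 to a $U$-player. She cannot play 0, as she would have at most one participating neighbor. She can play 1 exactly when her outer neighbor does.

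*A probe.* Take a $U$-player $u$ with one port, whose outer action is $y$. Attach to her a pin $*$ and $b$ players with word 110. Join the other edges of these $b$ players to a copy of $E_{b+1}$. The last port of $E_{b+1}$ is the *report*.

The pin forces $x_u=1$. The $b$ players share an action $z$, and they best respond for either value of $z$. Player $u$ has $1+bz+y$ participating neighbors, so she best responds exactly when $y=z$. Thus the probe always plays 1, accepts either outer action, and reports that action.

*A gadget accepting all four states.* A 110-player with a 10-leaf has relation $\{*,+,-\}$. Attaching a shifted copy limits an edge to $*$ and any two chosen residues. Take a $U$-player. As seen from her, limit one edge to $\{*,\circ,-\}$ and $b$ edges to $\{*,+,-\}$. Her remaining port can take every state:

| port | first edge | other $b$ edges | participating neighbors |
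|---|---|---|---|
| $+$ | $*$ | $+$ | $1$ |
| $*$ | $*$ | $*$ | $b+2$ |
| $\circ$ | $-$ | $-$ | $b+1$ |
| $-$ | $\circ$ | $-$ | $b+1$ |

*A decoder.* Take the gadget of Lemma 3(b) with $k=b+1$, and replace $p$ by a $U$-player attached to a probe. This acts as a 101-player who reports her action. Put two such gadgets in series, and close the far port with the gadget accepting all states.

The open port can take any state $(x,y)$. The two reported actions are then $x$ and $1+x+y \bmod 2$. So the reports encode the state bijectively.

To realize a relation of arity $t$, take $t$ decoders and constrain their $2t$ reports using Lemma 5. Finally, append three 101-players to each port, so that the ports belong to distinct players. ∎

**Theorem 11.** *Fix $\Delta\ge3$ and let $B=2\lfloor\Delta/2\rfloor+2$. Consider the following problems, where each input comes with a path decomposition of width $p$:*

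1. *Exists-PSNE for arbitrary BNPG games of maximum degree at most $\Delta$;*
2. *Exists-PSNE$(\{T^{(\Delta)}\})$;*
3. *4-CSP-$B$.*

*If one of them is solvable in time $O^*((B-\varepsilon)^p)$ for some $\varepsilon>0$, then all of them are.*

*Proof.* Problem 2 is a special case of Problem 1. Problem 1 reduces to Problem 3 with width at most $p+2$ ($\star$). We reduce Problem 3, with $M$ constraints, to Problem 2 with width $p+O(\log M)$. This increase costs only a polynomial factor in the running time.

The idea is to let one player carry a value between consecutive occurrences of a variable. The value can drift in one direction only, and a counter rules out any drift. One-directional drift goes back to [12], and Lampis [10] controls it with a counter.

Identify the domain with $\{0,1\}\times\{0,\dots,b\}$, and call $h$ the *height* of the value $(x,h)$. Define
$$\ell(0,h)=b-h,\qquad r(0,h)=a-b+h,\qquad \ell(1,h)=h,\qquad r(1,h)=\begin{cases}a-1-h&\text{if }h<b,\\ a&\text{if }h=b.\end{cases}$$
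Then $0\le\ell\le b$ and $0\le r\le a$. We need the following property.

(P) If $x$ is the best response under $T^{(\Delta)}$ to $\ell(x,h)+r(x,h')$ participating neighbors, then $h\le h'$. If $h=h'$, then $x$ is that best response.

For $x=0$, the count is $a+h'-h$, and (P) follows. For $x=1$ and $h'<b$, the count is $a-1+h-h'<\Delta$, so the best response is 1 exactly when $h\le h'$. For $x=1$ and $h'=b$, the inequality is automatic, and $h=b$ gives the count $\Delta$.

*Construction.* Discard variables that occur in no constraint. Assign each constraint to a bag containing its variables, and number the constraints $C_1,\dots,C_M$ in the order of these bags. For each $j$, at most $p+1$ variables occur both in $C_1,\dots,C_j$ and in $C_{j+1},\dots,C_M$.

For every two consecutive occurrences of a variable, create a $T^{(\Delta)}$-player, called a *link*. She has $b$ edges to the gadget of the earlier constraint and $a$ edges to the gadget of the later one.

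The gadget of $C_j$ comes from Lemma 10. Its relation has one tuple for each satisfying assignment of $C_j$, defined as follows.

- Suppose that a variable has value $(x,h)$. Of the ports towards its next link, the first $\ell(x,h)$ have state $(1,x)$ and the others have state $(0,x)$. The ports towards its previous link are set in the same way, with $r(x,h)$ in place of $\ell(x,h)$. Ports towards non-existent links are omitted.
- Further ports output, in binary, an integer $\delta_j\in[-4b,4b]$. It is the total height of the variables occurring for the last time in $C_j$, minus the total height of those occurring for the first time.

Finally, add a Boolean circuit that requires $\sum_j\delta_j=0$. Its stage $j$ adds $\delta_j$ to the running sum, using $O(\log M)$ gates of bounded fan-in and fan-out. Each gate is a gadget from Lemma 10. Since $\Delta$ is fixed, all gadgets come from a fixed finite list, and the construction takes polynomial time.

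*Correctness.* Given a satisfying assignment, use it in every constraint gadget. The links best respond by (P), and $\sum_j\delta_j=0$. So there is a PSNE.

Conversely, given a PSNE, choose for each constraint a satisfying assignment that produces the tuple of its gadget. The first coordinate of a variable is the same at consecutive occurrences, since it equals the action of the link. By (P), the height never decreases. The total increase over all variables is $\sum_j\delta_j=0$. Hence no height changes, and the local assignments agree.

*Width.* Let bag $j$ contain the gadget of $C_j$, the stages $j$ and $j+1$ of the circuit (where they exist), and every link between constraints $C_i$ and $C_{i'}$ with $i\le j\le i'$. There are at most $p+5$ such links. These bags form a path decomposition of width $p+O(\log M)$. ∎

### 4.2 Algorithm for the parameter treewidth

A direct dynamic program stores an action and a neighbor count for each vertex of a bag, which gives $2(\Delta+1)$ states per vertex. We roughly halve this by writing each best-response condition as a sum of about $\Delta/2$ exponentials.

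Such decompositions of generic sequences are classical, going back to Prony and Sylvester. To handle every sequence, we perturb a generic one and extract a coefficient, as is done for border rank [1].

**Lemma 12.** *Let $q>r\ge1$ with $q$ prime, let $R=\mathbb F_q[z]/(z^{n+1})$, and let $\mu(t)=\sum_{j=1}^rj^t$. Given $f:\{0,\dots,2r-1\}\to\{0,1\}$, we can compute $\alpha_j,\lambda_j\in R$, in time polynomial in $n$, $r$ and $\log q$, such that*
$$\sum_{j=1}^r\alpha_j\lambda_j^t=\mu(t)+zf(t)\qquad(0\le t\le2r-1).$$

*Proof.* We use Hensel lifting. Modulo $z$, take $\alpha_j=1$ and $\lambda_j=j$. Suppose that the equations hold modulo $z^s$ for some $s\ge1$. Add $u_jz^s$ to $\alpha_j$ and $v_jz^s$ to $\lambda_j$, where $u_j,v_j\in\mathbb F_q$. Modulo $z^{s+1}$, the left side of equation $t$ changes by
$$z^s\sum_{j=1}^r\left(u_j\,j^t+v_j\,t\,j^{t-1}\right).$$
This linear map in the $2r$ unknowns is invertible. Indeed, a dependence among its rows would be a nonzero polynomial of degree below $2r$ with a double root at each of the distinct points $1,\dots,r$. Solving one linear system therefore corrects all coefficients of $z^s$. Repeat this for $s=1,\dots,n$. ∎

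**Theorem 13.** *Given any BNPG game of maximum degree $\Delta$ and a tree decomposition of width $k$, the number of its PSNE can be computed deterministically in time $O^*((2\lfloor\Delta/2\rfloor+2)^k)$. Here $\Delta$ need not be constant.*

*Proof.* Put $r=\lfloor\Delta/2\rfloor+1$, so that $\Delta\le2r-1$, and fix a prime $q>r$. Let $f_{v,x}(t)=1$ if $t$ is at most the degree of $v$ and $x$ is a best response of $v$ to $t$ participating neighbors. Otherwise let $f_{v,x}(t)=0$. In the ring $R$, consider
$$Z=\sum_{x\in\{0,1\}^V}\ \prod_{v\in V}\bigl(\mu(n_v)+zf_{v,x_v}(n_v)\bigr).$$
The coefficient of $z^n$ in $Z$ is the number of PSNE modulo $q$.

Apply Lemma 12 to each $f_{v,x}$, obtaining $\alpha_v(x,j)$ and $\lambda_v(x,j)$. Since $n_v$ is the sum of the actions of the neighbors of $v$, expanding gives
$$Z=\sum_{(x_v,j_v)_{v\in V}}\ \prod_{v\in V}\alpha_v(x_v,j_v)\prod_{\{u,v\}\in E}\lambda_u(x_u,j_u)^{x_v}\,\lambda_v(x_v,j_v)^{x_u}.$$
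Each vertex now has $2r$ possible labels $(x_v,j_v)$. Each factor involves one vertex or one edge.

Make the decomposition nice, with empty root and leaf bags. Assign each factor to one node whose bag contains its vertices. For each node and each labeling of its bag, store the product of the factors assigned in its subtree, summed over the labels of the forgotten vertices.

A leaf starts with the value 1. An introduce node copies entries, a forget node sums over one label, and a join node multiplies its two tables entrywise. Each node then multiplies in its own factors. The root holds $Z$. As $2r\le n+1$, this takes $O^*((2r)^k)$ time.

Run this for the first $n+1$ primes above $r$. They are polynomially bounded, and their product exceeds $2^n$. The Chinese remainder theorem gives the exact count. ∎

### 4.3 Tractable Results

It remains to solve the easy cases. The arguments for (E1)–(E4) are known [8, 14, 6], and we include them for completeness.

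**Theorem 14.** *If $\Gamma$ is easy, then Exists-PSNE$(\Gamma)$ is polynomial-time solvable.*

*Proof.* **(E1)** The all-zero profile is a PSNE.

**(E2)** Player $v$ prefers 1 exactly when $n_v<\theta_v$, for some integer $0\le\theta_v\le\Delta+1$. Every improving move decreases
$$2\sum_{\{u,v\}\in E}x_ux_v-\sum_{v\in V}(2\theta_v-1)x_v.$$
This integer is polynomially bounded, so improving moves reach a PSNE in polynomial time.

**(E3)** Start from the all-zero profile, and repeatedly switch to 1 any player who prefers it. Nobody ever wants to switch back, so this ends in a PSNE.

**(E4)** The equilibrium conditions form a linear system over $\mathbb F_2$.

**(E5)** By duality, assume that $\Gamma\subseteq\{0000,1111,1000,0111\}$. Each player is constant, or plays the OR of her neighbors' actions, or plays their NOR.

Call a NOR-player *blocked* if she is adjacent to an OR-player or to a constant-1 player. A blocked player plays 0 in every PSNE: if she played 1, that neighbor would play 1 and she would deviate.

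Call an OR-player *live* if she is adjacent to an OR-player or to a constant-1 player. Any other OR-player has only blocked and constant-0 neighbors, so she plays 0 in every PSNE.

Switching all live players to 1 turns a PSNE into a PSNE. Indeed, each live player then has a participating neighbor. The other neighbors of live players are constant or blocked, and they still best respond. So we may fix the live and constant-1 players to 1. We fix the blocked players, the constant-0 players and the remaining OR-players to 0.

Let $H$ be the graph induced by the unblocked NOR-players. Their neighbors outside $H$ all play 0. The remaining equilibrium conditions are as follows.

1. The participants in $H$ form a maximal independent set $S$ of $H$.
2. Every blocked player without a neighbor fixed to 1 has a neighbor in $S$.

Enlarging $S$ preserves the second condition, so maximality can be dropped. A player in the second condition is adjacent to an OR-player. Since $\Delta=3$, she has at most two neighbors in $H$. Independence and the second condition therefore form an instance of 2-SAT. ∎

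Theorems 7 and 14 together prove Theorem 2.

## 5 Conclusion and Future Work

We classified Exists-PSNE for every degree bound $\Delta\ge3$ and every set of strict utility functions. For $\Delta\le2$ the treewidth is at most 2, so Theorem 13 gives polynomial time. We also obtained the base $2\lfloor\Delta/2\rfloor+2$ for treewidth. For each fixed $\Delta\ge3$, this base is optimal unless the primal pathwidth SETH fails.

The classification does not cover utility functions with ties. It would also be interesting to classify all sets of patterns on regular graphs and on planar graphs. Our reductions rely on leaves, and the gadget of Lemma 3(b) does not preserve planarity in general.

## A Missing Proofs

*Proof of the reduction from Problem 1 to Problem 3 in Theorem 11.* Following Lampis and Lu [11], we keep track of the smaller side of each neighborhood. Here it suffices to store a count.

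Assign each edge to a bag containing its endpoints, and order the edges by these bags. Let $e_1,\dots,e_d$ be the edges at a player $v$, in this order. Create variables $z_{v,0},\dots,z_{v,d}$. The intended value of $z_{v,t}$ is $(x_v,c)$, where $c$ counts the participating neighbors

- along $e_1,\dots,e_t$ if $t\le b$, and
- along $e_{t+1},\dots,e_d$ if $t>b$.

Since $d\le2b+1$, we have $0\le c\le b$ in both cases. So the domain has size $B$. Unary constraints set $c=0$ at $t=0$, and also at $t=d$ if $d>b$.

Each edge has one constraint, on the variables just before and just after it at both endpoints. Suppose that the edge is $e_t$ at $v$ and that its other endpoint is $u$. The constraint requires that $z_{v,t-1}$ and $z_{v,t}$ record the same action $x_v$. For their counts $c$ and $c'$, it requires the following.

- If $t\le b$, then $c'=c+x_u$.
- If $t=b+1$, then $x_v$ is a best response to $c+x_u+c'$ participating neighbors.
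- If $t>b+1$, then $c=c'+x_u$.

It imposes the corresponding conditions at $u$. If $d\le b$, a unary constraint on $z_{v,d}$ checks that $v$ best responds.

These constraints force all counts to have their intended values. Hence the satisfying assignments correspond exactly to the PSNE.

Finally, sweep through the path decomposition, keeping the current variable of each vertex in the bag. Processing an edge needs two additional variables temporarily. The resulting width is at most $p+2$. ∎
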